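# Embedding Dimension of Annealing Paths: Bregman Information under a Change of Mixing Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each point of a quasi-arithmetic annealing path minimizes an expected Bregman divergence to the endpoints. Brekelmans and Nielsen identify the minimum value, the Bregman Information, with many familiar divergences. We determine how far this correspondence extends. For every mixing weight other than $0,\frac12,1$, *every* smooth divergence in $n$ variables is locally a Bregman Information under a vector-valued embedding. The worst-case embedding dimension is $n^3/12+O(n^2)$. We then find the dimension needed to rewrite a Bregman Information of weight $\beta$ as one of weight $\gamma$. Apart from trivial and impossible cases it is $\Theta(n^3)$, except when $\gamma$ lies halfway between $\beta$ and an endpoint, where it is $\Theta(n^2)$. Finally, we classify the changes of weight that need no extra dimension. They come only from quadratics, Amari's $\alpha$-divergences and log-determinants on symmetric cones.

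**Keywords** Bregman Information · annealing paths · Jensen divergence · embedding dimension · symmetric cones

## 1 Introduction

Annealed importance sampling [17] and related algorithms reach a target density through a path of intermediate densities. The geometric path, the moment-averaging path [7] and the $q$-paths [15] are all weighted averages of the endpoints, taken after an embedding $\rho$. Brekelmans and Nielsen [3], building on Banerjee et al. [2], show that such an average minimizes the expected Bregman divergence to the endpoints $a,b$ for any convex generator $G$. After scaling, the minimum value at weight $\gamma$ is the divergence of Zhang [22],

$$D(a,b)=\frac{(1-\gamma)\,G(\rho(a))+\gamma\, G(\rho(b))-G\big((1-\gamma)\rho(a)+\gamma\rho(b)\big)}{\gamma(1-\gamma)}. \tag{1}$$

Their examples include the KL, Jensen–Shannon, Rényi, Amari and Beta divergences. Amari's divergence appears twice, with its order set once by the weight and once by the embedding. They note a similar duplication for Rényi's divergence and ask how the two kinds of parameter are related.

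This suggests two questions. Which divergences have the form (1)? And when can a change of embedding compensate for a change of weight? Both answers depend on the number of coordinates allowed for $\rho$.

Thm. 1 shows that for $\gamma\notin\{0,\frac12,1\}$ every smooth divergence locally has the form (1), and gives upper and lower bounds on the dimension that agree to leading order. Thm. 2 gives the cost of changing the weight (Table 1). Thm. 3 treats invertible embeddings, as used in [3]. Beyond quadratics and the two appearances of Amari's divergence, exactly one further family admits two different weights.

| Weights (first applicable row) | Dimension |
|---|---|
| $\gamma=\beta$, or $\{\beta,\gamma\}=\{0,1\}$ | $n$ |
| $\gamma\in\{0,\frac12,1\}$ | $\infty$ |
| $\gamma=\beta/2$ or $\gamma=(1+\beta)/2$ | $\Theta(n^2)$ |
| all other pairs | $\Theta(n^3)$ |

*Table 1. Worst-case dimension needed to rewrite an $n$-dimensional Bregman Information of weight $\beta$ with weight $\gamma$.*

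Earlier converses, such as those of Chodrow [5] and Heskes [9], characterize the loss being averaged. We study the functions that can occur as the minimum value, of which further examples appear in [18]. Amari [1] characterizes the $\alpha$-divergences by a different overlap, that of $f$-divergences and Bregman divergences. The closest universality results we know are the embedding theorems of Lê [12] and Marugame [14] for statistical manifolds. These reproduce the metric and the dual connections, and hence a divergence to third order along the diagonal. Our representations are exact.

Several ideas in the proofs are borrowed. The fact that weighted power sums generate much more than the symmetric functions is familiar from Sergeev and Veselov [21]. The linearization in App. B follows Nash [16], and the jet count there is standard for embedding problems [6]. App. D uses the matrix of Ma, Trudinger and Wang [13], whose quadratic term was studied for Jensen divergences by Khan and Zhang [11], together with a classification due to Hildebrand [10].

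*Notation.* Functions are $C^\infty$ germs, at the origin unless stated otherwise. We write $f^{(k)}(c)[t^k]$ for the $k$-th derivative in direction $t$, and $\mathcal P_d$ for the homogeneous polynomials of degree $d$ on $\mathbb R^n$.

## 2 Bregman Information under Vector-Valued Embedding

### 2.1 Jensen Gaps and Annealing Paths

A *generator* is a function with positive definite Hessian. For any smooth $G$ and $0<\gamma<1$, put

$$J_G^\gamma(u,u')=\frac{(1-\gamma)G(u)+\gamma G(u')-G((1-\gamma)u+\gamma u')}{\gamma(1-\gamma)} .$$

The limits at the ends are $J^1_G(u,u')=G(u)-G(u')-G'(u')[u-u']$ and $J^0_G(u,u')=J^1_G(u',u)$. For a generator $G$, the barycenter theorem [2, 3] gives

$$\min_\mu\ (1-\gamma)J^1_G(\rho(a),\mu)+\gamma J^1_G(\rho(b),\mu)=\gamma(1-\gamma)J^\gamma_G(\rho(a),\rho(b)),$$

with minimizer $(1-\gamma)\rho(a)+\gamma\rho(b)$. This holds for any $\rho:\mathbb R^n\to\mathbb R^N$. When $N>n$, the path runs through a larger family than the one containing its endpoints, as a $q$-path between Gaussians usually does.

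For all $\gamma\in[0,1]$ we have

$$J^\gamma_G(u,u')=J_G^{1-\gamma}(u',u),\qquad -\partial_u\partial_{u'}J^\gamma_G=G''\big((1-\gamma)u+\gamma u'\big). \tag{2}$$

### 2.2 Embedding Dimension

A *divergence* is a germ $D(a,b)\ge0$ on $\mathbb R^n\times\mathbb R^n$ with $D(a,a)=0$ and $\partial_a^2D(0,0)$ positive definite. Its *embedding dimension* $N_\gamma(D)$ is the least $N$ for which

$$D(a,b)=J_G^\gamma(\rho(a),\rho(b))$$

holds with some $\rho:\mathbb R^n\to\mathbb R^N$ and some generator $G$ at $\rho(0)$. It is $\infty$ if there is no such $N$. By (2), any such identity gives

$$\rho'(0)^{\top}G''(\rho(0))\,\rho'(0)=\partial_a^2D(0,0), \tag{3}$$

even if $G$ is not convex. Hence $\rho$ is a local embedding and $N_\gamma(D)\ge n$.

## 3 Main Results

Let $r_n=\lceil n(n+1)(n+2)/12\rceil$.

**Theorem 1 (Every Divergence Is a Bregman Information).** *Let $\gamma\in(0,1)$, $\gamma\neq\frac12$.*

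*(i) Let $\rho$ list the monomials of degrees one, two and three. Every divergence has the form (1) for this $\rho$ and some generator $G$.*

*(ii) With the supremum taken over all divergences in $n$ variables,*
$$r_n\ \le\ \sup_D N_\gamma(D)\ \le\ r_n+n^2+4n+1 .$$

*(iii) $N_{1/2}(D)$ is finite exactly when $D$ is symmetric. Its supremum over symmetric $D$ lies between $n(n+1)/4$ and $n(n+3)/2$.*

The proof is in App. B. By part (i), one fixed annealing path carries every divergence as its Bregman Information. That path uses about $n^3/6$ coordinates. Part (ii) shows that adapting the embedding to $D$ saves a factor of two asymptotically, and no more.

A divergence $J_F^\beta$ is specified by a single function of $n$ variables, so one might expect it to be much cheaper to represent with another weight. Define

$$\mathcal N_n(\beta\to\gamma)=\sup_F N_\gamma(J_F^\beta),$$

where $F$ ranges over generators on $\mathbb R^n$.

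**Theorem 2 (Cost of Changing the Mixing Weight).** *There is an absolute constant $\varepsilon>0$ such that the following hold for all $n$ and all $\beta,\gamma\in[0,1]$.*

*(i) If $\gamma=\beta$ or $\{\beta,\gamma\}=\{0,1\}$, then $\mathcal N_n(\beta\to\gamma)=n$.*

*(ii) If $\gamma\in\{0,\frac12,1\}$ and (i) does not apply, then $\mathcal N_n(\beta\to\gamma)=\infty$.*

*(iii) If $\gamma\notin\{0,\frac12,1\}$ and $\gamma\in\{\frac\beta2,\frac{1+\beta}2\}$, then $\varepsilon n^2\le\mathcal N_n(\beta\to\gamma)\le n(n+5)/2$.*

*(iv) In all other cases, $\varepsilon n^3\le\mathcal N_n(\beta\to\gamma)\le r_n+n^2+4n+1$.*

*The lower bounds in (iii) and (iv) hold for every $F$ whose Taylor term of degree 4, respectively 13, lies outside a Lebesgue null set.*

The proof is in App. C. We next describe the generators whose weight can be changed with $N=n$. Here $\rho$ is invertible, so the two weights play interchangeable roles.

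**Theorem 3 (Rigidity under Invertible Embedding).** *Let $\beta\ne\gamma$ and $\{\beta,\gamma\}\neq\{0,1\}$, labelled so that $|\beta-\frac12|\le|\gamma-\frac12|$. Let $F$ be a generator and $\rho$ a local diffeomorphism of $\mathbb R^n$. Then $J^\beta_F(a,b)=J^\gamma_G(\rho(a),\rho(b))$ for some generator $G$ if and only if one of the following holds, up to affine changes of both coordinate systems and affine terms in $F$.*

*(i) $F(y)=\frac12|y|^2$ and $\rho(y)=y$.*

*(ii) $\gamma\in\{0,1\}$ or $\beta=\frac12$, and*
$$F(y,\theta)=\tfrac12|y|^2+\sum_i e^{\theta_i},\qquad \rho=\big(y,(e^{p\theta_i})_i\big),\qquad p=\frac{\beta-\gamma}{1-2\gamma}.$$

*(iii) $\gamma=1-\beta$, and*
$$F(y,X)=\tfrac12|y|^2-\sum_i\lambda_i\log\det X_i,\qquad \rho=\big(y,(X_i^{-1})_i\big),$$
*where $\lambda_i>0$ and each $X_i$ lies in an irreducible symmetric cone.*

*The variable $y$ may be absent in (ii) and (iii).*

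The proof is in App. D. With $\tilde\pi_i=e^{\theta_i}$ and $\gamma\in\{0,1\}$, case (ii) is the double appearance of Amari's divergence in [3, Ex. 4–5]. With $\beta=\frac12$ it is the squared Hellinger distance.

## 4 Annealing Paths and Their Divergences

**Example 1 ($f$-Divergences from Three Power Means).** Let $f(1)=f'(1)=0$ and $f''(1)>0$, and fix $\gamma\notin\{0,\frac12,1\}$. Thm. 1(i), applied to $b\,f(a/b)$ near $(1,1)$, gives a generator $G$ on $\mathbb R^3$ for the embedding $\rho(u)=(u,u^2,u^3)$. Fix a base density $g$. Whenever both ratios $\tilde\pi_i/g$ are uniformly close to 1,

$$\int\tilde\pi_1\, f(\tilde\pi_0/\tilde\pi_1)\,dx=\int J_G^\gamma\big(\rho(\tilde\pi_0/g),\rho(\tilde\pi_1/g)\big)\,g\,dx .$$

The path runs the power means of exponents 1, 2 and 3 in parallel, and is the same for every $f$.

**Example 2 (Rényi Divergences Obey the Lower Bounds).** Let $w$ be a positive probability vector on $\{0,\dots,13\}^n$, and let $F(\theta)=\log\sum_xw(x)e^{\theta\cdot x}$. Then $J_F^\beta$ is the scaled Rényi divergence on this exponential family [3, Ex. 11]. Monomials of degree at most 13 are linearly independent on the grid, and moments determine cumulants diffeomorphically. So the maps from $w$ to the Taylor terms of $F$ of degrees 4 and 13 are submersions. The lower bounds of Thm. 2(iii)–(iv) therefore hold for almost every $w$.

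**Example 3 (Geometric Averaging and Moment Averaging).** Centered Gaussians with precision $X$ have $F(X)=-\frac12\log\det X$. The geometric path averages $X$, and the moment path of [7] averages $X^{-1}$. The first at weight $\beta$ and the second at weight $1-\beta$ have the same Bregman Information, by the known inversion symmetry of the log-determinant $\alpha$-divergence [4]. Thm. 3 supplies the converse. If this equality holds in an exponential family for one $\beta\notin\{0,\frac12,1\}$, its log-partition function locally has the form (iii).

**Example 4 (Locality Is Necessary).** Suppose (1) holds globally, with $0<\gamma<1$ and $G$ convex on a convex set. The unscaled Jensen gap is concave in the weight and vanishes at weights 0 and 1. With (2), this gives

$$D(b,a)\le\max\Big\{\frac{\gamma}{1-\gamma},\frac{1-\gamma}{\gamma}\Big\}\,D(a,b).$$

The KL divergence on the full Bernoulli family violates every such bound. So Thm. 1 cannot hold globally in any dimension.

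## 5 Conclusion and Discussion

Once vector-valued embeddings are allowed, the list of Bregman Informations in [3] extends locally to all smooth divergences. The restrictive quantity is the dimension, and for most pairs of weights a generic Bregman Information of one weight needs as many coordinates at the other, up to a constant, as an arbitrary divergence.

We have not determined the leading constants in Thm. 2, and our $\varepsilon$ is very small. Our generators are generally not sums over the coordinates of $\rho$. It would be interesting to know which divergences admit a global representation, for which Example 4 gives a necessary condition.

---

**Summary of Appendix.** App. A shows how to write a divergence as a function of the embedded mean, and then how to make the generator convex. Apps. B, C and D prove the three theorems.

## A Functions of the Embedded Mean

Fix $0<\gamma<1$, and use the coordinates $c=(1-\gamma)a+\gamma b$ and $t=b-a$. The words *even* and *odd* refer to $t\mapsto-t$. Write $Mf=(1-\gamma)f(a)+\gamma f(b)$. Its Taylor series in $t$ is

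$$Mf\sim\sum_k\frac{m_k}{k!}f^{(k)}(c)[t^k],\qquad m_k=(1-\gamma)(-\gamma)^k+\gamma(1-\gamma)^k. \tag{4}$$

Here $m_1=0$, $m_2=\gamma(1-\gamma)$, $m_3=(1-2\gamma)m_2$ and $m_4>0$. Equation (1) reads

$$m_2D=M(G\circ\rho)-G(M\rho). \tag{5}$$

Every divergence has an expansion

$$D=Q(c)[t^2]+T(c)[t^3]+O(|t|^4). \tag{6}$$

Schwarz's theorem [20] says that a smooth invariant of a compact linear group is a smooth function of generators of the invariant polynomials. In particular, **every even germ is a smooth function of $(c,tt^\top)$.** We also use a consequence of Taylor's formula and symmetrization. If $u=O(|t|^k)$ has the parity of $k$, then

$$u=\sum_{|I|=k}t^Iu_I\quad\text{with every }u_I\text{ even}. \tag{7}$$

Consider an embedding

$$\rho(x)=\big(x,\ xx^\top,\ \sigma_1(x),\dots,\sigma_R(x)\big),\qquad N=\tfrac12n(n+3)+R. \tag{8}$$

Split $M\sigma_s=E_s(c,tt^\top)+o_s(c,t)$ into even and odd parts. By (4),

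$$o_s=\tfrac{m_3}{6}\,\sigma_s'''(c)[t^3]+O(|t|^5). \tag{9}$$

For a point $(c,Y,y)\in\mathbb R^N$, set $v=(Y-cc^\top)/m_2$ and $z_s=y_s-E_s(c,v)$. Then $(c,v,z)$ is a chart centered at $\rho(0)$. In this chart,

$$M\rho=(c,\ tt^\top,\ o(c,t)),\qquad \rho(x)=(x,0,0). \tag{10}$$

**Lemma 1 (Exact Matching).** *Let $\gamma\ne\frac12$. Suppose that*

*(a) $T=\sum_s\eta_s\sigma_s'''$ for some functions $\eta_s$, and*

*(b) the products $t_it_j\,\sigma_s'''(0)[t^3]$ span $\mathcal P_5$.*

*Then (5) holds for the embedding (8) and some smooth, possibly nonconvex, $G$.*

*Proof.* By (b), (7) and (9), there are linear combinations $p_I$ of the germs $t_it_jo_s$ such that

$$p_I=\sum_{|K|=5}A_{IK}\,t^K\qquad(|I|=5),$$

where the matrix $A$ is even and $A(0)$ is the identity. Inverting $A$ writes each quintic monomial as a combination of the $o_s$ with even coefficients.

By (a), the odd part of $D$ differs from $\frac6{m_3}\sum_s\eta_s(c)o_s$ by an odd germ that is $O(|t|^5)$. By (7), the odd part of $D$ is therefore also a combination of the $o_s$ with even coefficients.

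Schwarz's theorem and (10) now give $D=U(M\rho)$ for a smooth $U$. Setting $t=0$ shows that $U\circ\rho=0$. Take $G=-m_2U$. ∎

**Lemma 2 (Restoring Convexity).** *Suppose that $\gamma=\frac12$, or that $\sigma_i(x)=x_i|x|^2$ for $i\le n$. If a divergence satisfies (5) with the embedding (8) and a smooth $G$, then it does so with a generator.*

*Proof.* Call $Z$ *null* if $Z(M\rho)=Mh$ for some $h$. Setting $t=0$ gives $h=Z\circ\rho$, so adding a null function to $G$ preserves (5).

The germ $o_s^2$ is even and $O(|t|^6)$. By (7) it equals $W_s(c,tt^\top)$ for a smooth $W_s=O(|v|^3)$. Hence $Z_s=z_s^2-W_s(c,v)$ is null, with $h=0$.

For $h(x)=|x|^4$, direct expansion gives

$$Mh=|c|^4+m_2\big(4(c\cdot t)^2+2|c|^2|t|^2\big)+4m_3(c\cdot t)|t|^2+m_4|t|^4 .$$

For $\sigma_i=x_i|x|^2$ we have $o_i=m_3t_i|t|^2$. With $|v|$ the Frobenius norm, it follows that

$$Z_0=|c|^4+m_2\big(4c^\top vc+2|c|^2\operatorname{tr}v\big)+4\sum_{i\le n}c_iz_i+m_4|v|^2$$

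is null. When $\gamma=\frac12$ we have $m_3=0$, and the sum over $i$ is omitted.

All these null functions have a critical point at $\rho(0)$, so their Hessians there can be read in the chart $(c,v,z)$. By (3) and (10), $G''$ is positive definite on the subspace $\{dv=0,\,dz=0\}$. On $\{dz=0\}$, the Hessian of $Z_0$ is $2m_4|dv|^2$. So $G+\lambda Z_0$ has positive definite Hessian on $\{dz=0\}$ for large $\lambda$. The Hessian of $\sum_{s\ge1}Z_s$ is $2|dz|^2$. Adding a large multiple of this sum gives a generator. ∎

## B Proof of Theorem 1

### B.1 Part (i)

Take for $\sigma_s$ a basis of $\mathcal P_3$ that begins with the $x_i|x|^2$. Conditions (a) and (b) hold, so Lemmas 1 and 2 apply. A linear change of coordinates in $\mathbb R^N$ replaces this basis by the monomials.

### B.2 Upper Bound in Part (ii)

We save a factor of two by treating both $\sigma_s$ and $\eta_s$ as unknowns. This is a third-order analogue of Pfaff's reduction of a one-form. Note that $r_n=\lceil\frac12\dim\mathcal P_3\rceil$.

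**Lemma 3.** *There are linear forms $\ell_s,k_s$, $s\le r_n$, such that the cubics $\ell_s^3$ and $\ell_s^2k_s$ span $\mathcal P_3$, and $\sum_s\ell_s^3\,\mathcal P_2=\mathcal P_5$.*

*Proof.* Both conditions are Zariski open, so it suffices to satisfy each separately.

For the first, choose the pairs one at a time. Suppose two independent functionals $\Lambda_1,\Lambda_2$ annihilate the cubics chosen so far. Cubes span $\mathcal P_3$, so the polynomials $p_i(\ell)=\Lambda_i(\ell^3)$ are not proportional. Thus $p_1\partial_kp_2-p_2\partial_kp_1\ne0$ for some $\ell$ and $k$. Since $\partial_kp_i=3\Lambda_i(\ell^2k)$, this pair enlarges the span by two dimensions. If just one dimension remains, a cube fills it.

For the second we use Turán's construction. Split the variables into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Every quintic monomial has three factors from one group. So it suffices that the $\ell_s^3$ span the cubics in each group. The number of cubes required is $m(m+1)(m+2)/3$ for $n=2m$, and $(m+1)(m+2)(2m+3)/6$ for $n=2m+1$. In both cases it is at most $r_n$. ∎

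**Lemma 4.** *For every $T$, there are $r_n+\binom{n+2}2$ functions satisfying conditions (a) and (b) of Lemma 1.*

*Proof.* We use the Nash–Moser theorem in the following form [8, Thm. III.1.1.3]. A smooth tame map on an open subset of a tame Fréchet space, with values in another such space, is locally surjective if its derivative has a smooth tame family of right inverses. Smooth functions on a closed ball form a tame space, and nonlinear differential operators are smooth tame maps [8, Part II].

Extend $T$ to the closed unit ball, and consider there the operator

$$\mathcal A(\sigma,\eta,w)=\sum_{s\le r_n}\eta_s\,\sigma_s'''+\sum_{|I|\le2}x^I\,w_I''' .$$

This is the third derivative in $a$, at $a=b=x$, of the kernel $\sum_s\sigma_s(a)\eta_s(b)+\sum_Iw_I(a)b^I$.

*A zero of $\mathcal A$.* The polynomial $\sum_s\ell_s(a-b)^5k_s(b)$ is homogeneous of degree six. Sorting its terms by degree in $a$ writes it as

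$$\sum_s\ell_s(a)^3\cdot10\,\ell_s(b)^2k_s(b)+\sum_{|I|\le2}w^0_I(a)\,b^I+(\text{terms of degree}\le2\text{ in }a).$$

Its third derivative in $a$ vanishes at $a=b$. Hence $\mathcal A(\sigma^0,\eta^0,w^0)=0$ for $\sigma^0_s=\ell_s^3$ and $\eta^0_s=10\ell_s^2k_s$.

By Lemma 3, this zero has a neighborhood $\mathcal U$ on which two properties hold. The forms $\sigma_s'''(x)$ and $\eta_s'''(x)$ together span $\mathcal P_3$ at every $x$, and the $\sigma_s$ satisfy (b).

*A right inverse of the derivative.* Given a variation $\dot\sigma$, define $\dot w$ by

$$\sum_{|I|\le2}\dot w_I(a)\,b^I=-\sum_s\dot\sigma_s(a)\sum_{j=0}^2\frac{\eta_s^{(j)}(a)[(b-a)^j]}{j!}.$$

Then

$$\sum_s\dot\sigma_s(a)\eta_s(b)+\sum_I\dot w_I(a)b^I=\tfrac16\sum_s\dot\sigma_s(a)\,\eta_s'''(a)[(b-a)^3]+O(|b-a|^4).$$

Differentiating three times in $a$ at $a=b$ gives

$$d\mathcal A(\dot\sigma,\dot\eta,\dot w)=\sum_s\big(\dot\eta_s\,\sigma_s'''-\dot\sigma_s\,\eta_s'''\big).$$

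On $\mathcal U$, the right side is at each $x$ a surjective linear function of $(\dot\sigma(x),\dot\eta(x))$. Its Moore–Penrose inverse, together with the formula for $\dot w$, is a right inverse of $d\mathcal A$. This inverse is a differential operator in $(\sigma,\eta)$ and the prescribed value, so it is smooth tame.

Therefore $\mathcal A(\mathcal U)$ contains $\delta T$ for some $\delta>0$. For a preimage, the functions $\sigma_s$ and $w_I$ satisfy (a), with coefficients $\eta_s/\delta$ and $x^I/\delta$. They satisfy (b) by the choice of $\mathcal U$. ∎

Insert these functions and the $x_i|x|^2$ into (8), and apply Lemmas 1 and 2. The resulting dimension is

$$\tfrac12n(n+3)+n+r_n+\tbinom{n+2}{2}=r_n+n^2+4n+1.$$

### B.3 Lower Bound in Part (ii), and Part (iii)

Suppose (5) holds in dimension $N$. Put $h=G\circ\rho$ and $\tau=G'\circ\rho$, so that $h'=\tau\cdot\rho'$. Since $M\rho-\rho(c)=O(|t|^2)$, expanding (5) by (4) gives

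$$Q=\tfrac12\big(h''-\tau\cdot\rho''\big),\qquad T=\tfrac{1-2\gamma}{6}\big(h'''-\tau\cdot\rho'''\big).$$

So the $k$-jet of $T$ at 0 is a polynomial function of the $(k+3)$-jets of the $2N$ functions $\rho,\tau$. If $2N<\dim\mathcal P_3$, then for large $k$

$$2N\binom{n+k+3}{n}<\dim\mathcal P_3\cdot\binom{n+k}{n},$$

and the attainable $k$-jets of $T$ form a null set. But $|t|^2+T(c)[t^3]$ is a divergence for every $T$. This proves $\sup_DN_\gamma(D)\ge r_n$.

Now let $\gamma=\frac12$. Symmetry is necessary by (2). A symmetric $D$ is even, so $D=U(c,tt^\top)$. Then (5) holds with $R=0$ and $G=-m_2U$, and Lemma 2 gives the upper bound. The same jet count, applied to $Q$ and the divergences $Q(c)[t^2]$, gives $2N\ge\dim\mathcal P_2$. ∎

## C Proof of Theorem 2

By (2), we may replace $(\beta,\gamma)$ by $(1-\beta,1-\gamma)$ whenever convenient.

### C.1 Parts (i) and (ii), and the Upper Bounds

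For (i), take $\rho$ to be the identity, or take $\rho=F'$ and $G$ the Legendre conjugate of $F$.

For (ii), let $F(x)=-\log(1-x_1)+\frac12\sum_{i>1}x_i^2$. By (2),

$$-\partial_{a_1}\partial_{b_1}J_F^\beta=\big(1-(1-\beta)a_1-\beta b_1\big)^{-2}.$$

If $\beta\ne\frac12$, this is not symmetric, which excludes $\gamma=\frac12$. If $0<\beta<1$, its derivatives $\partial_{a_1}^i\partial_{b_1}^j$ at 0 are $(1-\beta)^i\beta^j(i+j+1)!$. They form a matrix of infinite rank, because $(i+j+1)!$ is the moment matrix of $xe^{-x}dx$ on $(0,\infty)$. A representation with $\gamma\in\{0,1\}$ would make the mixed derivative a sum of $N$ products $u_s(a)\tilde u_s(b)$, and the rank would be at most $N$.

The upper bound in (iv) follows from Thm. 1. For (iii), assume $\beta=2\gamma$. Then $a=c-\gamma t$ and $(1-\beta)a+\beta b=c+\gamma t$, so

$$\beta(1-\beta)J_F^\beta=2MF-\big[F(c-\gamma t)+F(c+\gamma t)\big]. \tag{11}$$

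The bracket is even. It therefore equals $U(M\rho)$ for the embedding (8) with $R=n$ and $\sigma_i=x_i|x|^2$, and $U\circ\rho=2F$. So (11) is (5) for a constant multiple of $U$. Lemma 2 gives a generator in dimension $n(n+5)/2$.

### C.2 A Dimension Count

**Lemma 5.** *Let $L$ be a linear space of forms of degree $d$ in $(c,t)$ that is invariant under the diagonal action of $GL_n$ and does not contain $J^\beta_{x_1^d}$. Let $\Phi$ be a polynomial map from $\mathbb R^p$ to forms of degree $d$, with $p<\dim\mathcal P_d$. Then the set of $f\in\mathcal P_d$ with $J_f^\beta\in L+\Phi(\mathbb R^p)$ is null.*

*Proof.* The map $f\mapsto J_f^\beta \bmod L$ is linear, equivariant and nonzero. It is injective because $\mathcal P_d$ is irreducible. So there is a linear map $\Lambda$ that vanishes on $L$ and satisfies $\Lambda J^\beta_f=f$. The set in question lies in the image of $\Lambda\circ\Phi$, which is null. ∎

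Suppose $D=J_F^\beta$ satisfies (5) in dimension $N$, and translate so that $\rho(0)=0$. Let $f$ be the degree-$d$ Taylor term of $F$, and $\rho_{s,j}$ the degree-$j$ term of $\rho_s$. The degree-$d$ part of (5) shows that

$$J_f^\beta\in M\mathcal P_d+\operatorname{span}\{\text{products of the }M\rho_{s,j}\text{ of total degree }d\}. \tag{12}$$

To check the hypothesis of Lemma 5, we restrict $c$ and $t$ to the first coordinate axis. There

$$J^\beta_{x^d}=\sum_k\binom dk e_k\,c^{d-k}t^k,\qquad e_k=\frac{(1-\beta)(-\gamma)^k+\beta(1-\gamma)^k-(\beta-\gamma)^k}{\beta(1-\beta)},$$

with limits taken when $\beta\in\{0,1\}$.

### C.3 The Cubic Lower Bound

Take $d=13$. Let $\mathcal E_i$ denote the even forms of degree $i$ in $(c,t)$, and put

$$L=\mathcal E_{13}+\sum_{i=0}^2\operatorname{span}\big(\mathcal E_i\cdot M\mathcal P_{13-i}\big).$$

Since $m_1=0$, the form $M\rho_{s,j}$ is even for $j\le2$. So every product in (12) with no factor of degree between 3 and 10 lies in $L$. The remaining products can be collected as

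$$\Phi=\sum_{s\le N}\sum_{j=3}^{10}(M\rho_{s,j})\,u_{s,j},$$

where $u_{s,j}$ is a form of degree $13-j$ in $(c,t)$. Regard the coefficients of these $\rho_{s,j}$ and $u_{s,j}$ as free parameters. There are at most $8(1+2^{10})Nn^{10}$ of them, whereas $\dim\mathcal P_{13}\ge n^{13}/13!$. Lemma 5 thus gives $N\ge\varepsilon n^3$ for $f$ outside a null set, provided that $J^\beta_{x_1^{13}}\notin L$.

On the first axis, $L$ is spanned by even forms and by $Mx^{13}$, $c\,Mx^{12}$, $c^2Mx^{11}$ and $t^2Mx^{11}$. Membership would therefore give a polynomial $q$ of degree at most two and a constant $C$ with

$$e_k=q(k)\,m_k+C\,k(k-1)\,m_{k-2},\qquad k=1,3,\dots,13 .$$

By (4), this has the form

$$e_k=p_1(k)(-\gamma)^k+p_2(k)(1-\gamma)^k,\qquad \deg p_i\le2,\qquad \gamma\, p_1(0)=(1-\gamma)\,p_2(0). \tag{13}$$

We use the invertibility of confluent Vandermonde matrices. For distinct positive $\xi_1,\xi_2,\xi_3$, the seven sequences $k^j\xi_1^k$, $k^j\xi_2^k$ ($j=0,1,2$) and $\xi_3^k$ are linearly independent on $k=1,3,\dots,13$.

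If $0<\beta<1$, the hypotheses of (iv) say that $\gamma$, $1-\gamma$ and $|\beta-\gamma|$ are distinct and positive. The term $(\beta-\gamma)^k$ in $e_k$ then contradicts (13).

If $\beta=0$, then $e_k=(k/\gamma-1)(-\gamma)^k+(1-\gamma)^k$. Independence forces $p_1(0)=-1$ and $p_2(0)=1$, which contradicts the last condition in (13). The case $\beta=1$ is symmetric.

### C.4 The Quadratic Lower Bound

Let $\beta=2\gamma$ and $d=4$. Let $L$ be spanned by the quartics in $c$, by $M\mathcal P_4$ and by the spaces $c_i\,M\mathcal P_3$. Products in (12) with no factor of degree two lie in $L$. The others can be collected as $\sum_s(M\rho_{s,2})u_s$ with $u_s$ quadratic. This involves at most $5Nn^2$ parameters, whereas $\dim\mathcal P_4\ge n^4/24$.

If $J^\beta_{x_1^4}$ were in $L$, then $e_k/m_k$ would be affine in $k$ for $k=2,3,4$. By (11),

$$\beta(1-\beta)e_k=2m_k-\gamma^k-(-\gamma)^k.$$

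So $\gamma^2/m_2,\ 0,\ \gamma^4/m_4$ would be an arithmetic progression. This is impossible, because both outer terms are positive. Lemma 5 completes the proof. ∎

## D Proof of Theorem 3

### D.1 Sufficiency

A quadratic generator gives the same divergence at every weight. This covers (i) and the variable $y$.

In (ii), put $\pi=e^\theta$. Each coordinate contributes

$$\frac{(1-\beta)\pi_a+\beta\pi_b-\pi_a^{1-\beta}\pi_b^\beta}{\beta(1-\beta)}.$$

This equals $J^\gamma_G(\pi_a^p,\pi_b^p)$ with $G(u)=u^{1/p}/(1-p)$ in each of the three cases: $\gamma=0$ and $p=\beta$; $\gamma=1$ and $p=1-\beta$; and $\beta=p=\frac12$.

In (iii), take $G=F$ and use

$$\det\big((1-\beta)X+\beta Y\big)=\det X\,\det Y\,\det\big(\beta X^{-1}+(1-\beta)Y^{-1}\big).$$

When $X$ is the unit, this follows from the spectral theorem. The general case reduces to it through the quadratic representation of $X^{-1/2}$.

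### D.2 A Differential Equation for the Generator

Let $D=J^\beta_F$ and $g=F''$, and let $\nabla$ be the flat connection on the domain of $F$. Define a commutative product $xy=P(x,y)$ on tangent vectors by $g(xy,z)=F'''(x,y,z)$. Regard $F''$ as a function $V$ of the dual coordinate $F'$, and let $V_k$ be its $k$-th derivative. This is a tensor with two vector and $k$ covector arguments. The chain rule gives $V_1=P$ and $\nabla_zV_k=V_{k+1}[gz]$.

Tildes denote the same objects for $G$, pulled back by $\rho$. Put $S=\tilde\nabla-\nabla$.

For fixed $a$, the covector $\xi=-d_aD(a,b)$ is a coordinate for $b$ near $a$. When $0<\beta<1$, we have $F'((1-\beta)a+\beta b)=F'(a)+\beta\xi$. Hence

$$\nabla_a^2D=\frac{V(F'(a))-(1-\beta)V(F'(a)+\beta\xi)}{\beta}\ \sim\ g-(1-\beta)\sum_{k\ge1}\frac{\beta^{k-1}}{k!}V_k[\xi^k].$$

The series is also valid at weights 0 and 1, by direct differentiation. The analogous series holds for $\tilde\nabla_a^2D=\nabla_a^2D+\xi(S)$. Comparing coefficients gives $g=\tilde g$ and

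$$S=(1-\beta)P-(1-\gamma)\tilde P,\qquad (1-\beta)\beta^{k-1}V_k=(1-\gamma)\gamma^{k-1}\tilde V_k\quad(k\ge2). \tag{14}$$

Set $A=1-2\beta$ and $B=1-2\gamma$. The hypotheses give $A\neq B$, $B\ne0$ and $|A|<1$. By (14), $g(S(x,y),z)$ is totally symmetric. Comparing $\tilde\nabla g$ with $\nabla g$ therefore gives $\tilde P=P-2S$. Together with (14), this yields

$$\tilde P=\frac AB\,P,\qquad S=pP,\qquad p=\frac{B-A}{2B}=\frac{\beta-\gamma}{1-2\gamma}. \tag{15}$$

The case $k=2$ of (14) is $(1-A^2)\nabla P=(1-B^2)\tilde\nabla\tilde P$. Substituting (15), we find

$$(\nabla_zP)(x,y)=\kappa\big(z(xy)-(zx)y-x(zy)\big),$$

where

$$\kappa=\frac{A(1-B^2)}{2B(1+AB)},\qquad 1+2\kappa=\frac{A+B}{B(1+AB)}.$$

Differentiating $F'''(x,y,w)=g(xy,w)$ along $z$ now gives

$$F''''(x,y,z,w)=(1+2\kappa)\,g(xy,zw)-\kappa\big[g(xy,zw)+g(xz,yw)+g(xw,yz)\big]. \tag{16}$$

Along each ray, this is an ordinary differential equation for $(F'',F''')$. So $F''(0)$ and $F'''(0)$ determine $F$ up to an affine term.

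### D.3 The Case $\gamma\ne1-\beta$

Here $1+2\kappa\ne0$. The left side of (16) and the bracket are totally symmetric, hence so is $g(xy,zw)$. The self-adjoint operators $P(x,\cdot)$ therefore commute. Diagonalizing them at 0 gives an orthonormal basis with $e_ie_j=\delta_{ij}\nu_ie_i$.

Define $f_i$ by $f_i''(\theta)=(1+\kappa\nu_i\theta)^{1/\kappa}$, read as $e^{\nu_i\theta}$ when $\kappa=0$. The function $\sum_if_i(\theta_i)$ solves (16) with the same initial data as $F$. So it equals $F$ up to an affine term.

Let $H=\beta(1-\beta)V_2=\gamma(1-\gamma)\tilde V_2$. The case $k=3$ of (14) says that $\beta\nabla H=\gamma\tilde\nabla H$. The operator $S(e_i,\cdot)$ is diagonal, so its contributions to the component $H^{ii}_{ii}$ cancel between upper and lower indices. Thus $(\beta-\gamma)\,\partial_iH^{ii}_{ii}=0$.

If $\kappa\neq0$, then

$$\frac{H^{ii}_{ii}}{\beta(1-\beta)}=\frac{(f_i'''/f_i'')'}{f_i''}=-\kappa\nu_i^2\,(1+\kappa\nu_i\theta_i)^{-(1+2\kappa)/\kappa},$$

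which is constant only when $\nu_i=0$. So $F$ is quadratic and $S=0$, which is case (i).

If $\kappa=0$, then $\beta=\frac12$ or $\gamma\in\{0,1\}$, and each $f_i$ is an exponential or a quadratic. After an affine change, $F$ has the form in (ii). By (15), the functions $y$ and $e^{p\theta_i}$ are affine coordinates for $\tilde\nabla$. This identifies $\rho$.

### D.4 The Case $\gamma=1-\beta$

Here $\kappa=-\frac12$, and (16) is Equation (3) of Hildebrand [10]. He proves two facts about its solutions.

- The product $x\bullet y=-\frac12xy$ at 0 defines a Jordan algebra. Up to an affine term, $F(x)=\sum_{k\ge2}\frac{(-1)^k}{k}g(x,x^{\bullet(k-1)})$ [10, Lemmas 3.3 and 3.6].
- If this algebra has a unit and $F$ is convex, then up to an affine term $F$ is a positive combination of the functions $-\log\det$ on irreducible symmetric cones [10, Thms. 4.1 and 5.3, Lemma 5.6].

It remains to split off the part without a unit. Write $L_x$ for multiplication by $x$. Let $\mathcal Y=\{y:L_y=0\}$ and $\mathcal W=\mathcal Y^\perp$. All products lie in $\mathcal W$, so the series splits as $F(y+w)=\frac12|y|^2+F(w)$.

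Suppose $x\in\mathcal W$ and $x\bullet x=0$. The Jordan algebra identity $2L_x^3=3L_{x^{\bullet2}}L_x-L_{x^{\bullet3}}$ gives $L_x^3=0$. Since $L_x$ is self-adjoint, it vanishes, and so $x=0$. Thus $\mathcal W$ has no nonzero nilpotent elements. A finite-dimensional real Jordan algebra with this property is semisimple and has a unit [19, Ch. IV]. Hence $F$ has the form in (iii).

Finally, $p=1$ in (15), so $S=P$ and the components of $F'$ are affine coordinates for $\tilde\nabla$. Up to a linear map, these are $y$ and the $X_i^{-1}$. ∎
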